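# Which Unseen Combinations Can Be Learned: A Generalization Analysis for Multi-Factor Embedding Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many predictors embed several factors separately and combine the embeddings multilinearly. They are trained on some combinations of domains and then applied to others. Which training patterns permit this is understood for additive and rank-one models, whereas guarantees for richer interactions concern special patterns. In this paper, we settle the question for any number of factors, any pattern, any target and unrestricted rank, assuming that each embedding has comparable covariances across its domains. The answer is a dichotomy. If the target is a word in the training combinations, computed in a product of free groups, then test risk is at most a constant times training risk, and the constant depends on neither rank nor spectrum. Otherwise, two binary-valued models agree on all training combinations and have disjoint supports on the target. For any fixed number of factors, the two cases can be distinguished in polynomial time.

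## 1 Introduction

In many prediction tasks, the response depends on several factors whose combinations are too numerous to cover. The performance of a solver, for example, depends on the problem instance, the algorithm, its configuration and the hardware. Training data may contain every family of each factor and still omit most combinations of families. This situation is known as combinatorial distribution shift [2].

Wu et al. [1] analyzed algorithm selection by treating a problem–algorithm pair as one sample. They represented the embeddings as a linear first layer, which enters their transductive bound through its spectral norm. For distribution shift they gave a bound involving the $\chi^2$-divergence. This divergence is infinite when the test combination lies outside the training support, so the bound says nothing about unseen combinations.

Existing studies of unseen combinations fall into two groups. The first allows arbitrary training patterns and restricts the interactions. Additive energy models extrapolate exactly to the affine hull of the training combinations [3]. Additive and rank-one matrices can be estimated along paths [4], and rank-one tensor completion is governed by an integer lattice [5]. The second group allows richer interactions and restricts the pattern. It includes low-rank tensors observed on a cross [6] and ridge-function models observed along the axes [7]. Closest to this paper, Simchowitz, Gupta and Zhang [2] treat bilinear models of unbounded rank, with three observed blocks of a $2\times2$ grid, under change-of-covariance and spectral decay assumptions.

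These results leave a basic question open: **for interactions of unrestricted rank among $k$ factors, which training patterns permit extrapolation to a given combination?** To answer it, we regard the embedding on each domain as a linear layer controlled by its spectral norm, a view similar to that of [1]. We then make these layers invertible, so that the discrepancies between two models can be multiplied like group elements. Under a two-sided form of the covariance assumption of [2], we reach the following conclusions.

- A target is identifiable if and only if it has a *certificate*, a word in the training combinations that reduces to the target in every factor. In that case test risk is linear in training risk, with no assumption on rank or spectrum (Theorems 1 and 3).
- A certificate exists whenever one exists in a nilpotent quotient whose class depends only on $k$. The criterion is therefore decidable in polynomial time for fixed $k$ (Theorem 2 and Corollary 2).
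- All targets are identifiable if and only if the one-hot encodings of the training combinations generate those of all combinations over the integers. For an individual target with four factors, integer generation is not sufficient (Section 5).

Several tools have precedents. Words acting on a shared tensor are used to refute multiplayer XOR games [8], [9], and our four-factor example uses a pattern from [9]. Subgroups of products that surject onto every pair of factors are known to contain a term of the lower central series [10], but our subgroups need not have this property. The link between intersections of normal subgroups, commutators and homotopy is developed in [11].

## 2 Embedding Models and Extrapolation Paradigms

This section defines the model, the two notions of extrapolation that we compare, and certificates.

### 2.1 Model Definition and Basic Notations

Factor $i\in[k]$ has a finite set $V_i$ of *levels*. Each level $v\in V_i$ indexes a distribution $P_{i,v}$ on a space $\mathcal X_i$, called a domain. A *combination* $a\in V=V_1\times\cdots\times V_k$ has the distribution $P_a=\bigotimes_iP_{i,a_i}$, and $\|\cdot\|_a$ denotes the norm of $L^2(P_a)$. The training pattern is a nonempty set $E\subseteq V$, and the target is some $t\in V$.

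A model is a function
$$h(x_1,\dots,x_k)=\langle\psi,\ f_1(x_1)\otimes\cdots\otimes f_k(x_k)\rangle ,$$
with square-integrable embeddings $f_i:\mathcal X_i\to\mathbb R^{r_i}$ and a core tensor $\psi$. The ranks $r_i$ are finite but arbitrary.

**Definition 1 (Regularity).** Let $\Sigma_{i,v}=\mathbf E_{P_{i,v}}[f_if_i^\top]$. A model is $\kappa$-regular, for $\kappa\ge1$, if $\Sigma_{i,v}\preceq\kappa\Sigma_{i,v'}$ for all $i$ and all $v,v'\in V_i$.

The domains may have disjoint supports, and the covariances may be arbitrarily ill conditioned.

### 2.2 Exact and Stable Extrapolation

**Definition 2 (Extrapolation).** The target $t$ is *identifiable* from $E$ if, for all domains and all $\kappa$, any two $\kappa$-regular models with $\|h-h'\|_e=0$ for all $e\in E$ satisfy $\|h-h'\|_t=0$. It is *stable* if for each $\kappa$ there is $C=C(E,t,\kappa)$ such that
$$\|h-h'\|_t\le C\max_{e\in E}\|h-h'\|_e$$
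for all domains and all $\kappa$-regular $h,h'$.

Write $F(X)$ for the free group on $X$. Put $F_i=F(V_i)$, and let $\pi_i:F(E)\to F_i$ send $e$ to $e_i$. The lower central series of a group $A$ is $\gamma_1A=A$, $\gamma_{n+1}A=[\gamma_nA,A]$.

**Definition 3 (Certificate).** A certificate for $t$ is a word $w\in F(E)$ with $\pi_i(w)=t_i$ for every $i$. A certificate *of depth $c$* only needs $\pi_i(w)\equiv t_i\pmod{\gamma_cF_i}$.

For example, $(2,1)(1,1)^{-1}(1,2)$ certifies $(2,2)$ in the pattern of [2].

## 3 Generalization Error of Certified Combinations

We first show that a certificate transfers training error to the target.

**Theorem 1.** *If $t$ has a certificate of length $\ell$, then any two $\kappa$-regular models satisfy*
$$\|h-h'\|_t\le(2\ell+1)\,\kappa^{k(\ell+1)}\max_{e\in E}\|h-h'\|_e .$$

*Proof.* Write $\Delta_a=\|h-h'\|_a$ and $\Delta=\max_{e\in E}\Delta_e$, and fix $o\in E$. The covariances of $f_i$ have a common range. Restrict to it and change basis so that $\Sigma_{i,o_i}=I$, adjusting $\psi$ accordingly. Define the embedding layer
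$$W_{i,v}:\mathbb R^{r_i}\to L^2(P_{i,v}),\qquad (W_{i,v}u)(x)=\langle u,f_i(x)\rangle .$$
Since $W_{i,v}^*W_{i,v}=\Sigma_{i,v}$, its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Do the same for $h'$.

Choose a subspace of $L^2(P_{i,v})\oplus\ell^2$ of dimension $r_i+r_i'$ that contains the ranges of $W_{i,v}$ and $W'_{i,v}$. Extend each layer to a bijection from $\mathbb R^{r_i+r_i'}$ onto this subspace, using an isometry between the orthogonal complements. The singular values stay in the same interval. Pad both cores with zeros.

Let $A_{i,v}=(W'_{i,v})^{-1}W_{i,v}$ and $g_{i,v}=A_{i,o_i}^{-1}A_{i,v}$. For a combination $a$, write $W_a,A_a,g_a$ for the tensor products over the factors. Then $A_o$ is orthogonal and $\|g_a^{\pm1}\|\le\kappa^k$. Since $\Delta_a=\|W_a\psi-W'_a\psi'\|$,
$$\kappa^{-k/2}\Delta_a\le\|A_a\psi-\psi'\|\le\kappa^{k/2}\Delta_a ,$$
and the middle term equals $\Delta_o$ when $a=o$. For $e\in E$ it follows that
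$$\|g_e\psi-\psi\|=\|A_e\psi-A_o\psi\|\le2\kappa^{k/2}\Delta,\qquad \|g_e^{-1}\psi-\psi\|\le2\kappa^{3k/2}\Delta .$$

Substituting $g_{i,v}$ for $v$ in the identities $\pi_i(w)=t_i$ expresses $g_t$ as a product of $\ell$ operators $g_e^{\pm1}$. Telescoping gives $\|g_t\psi-\psi\|\le2\ell\kappa^{k\ell+k/2}\Delta$. The claim follows from $\Delta_t\le\kappa^{k/2}(\|g_t\psi-\psi\|+\Delta_o)$. ∎

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal H$ be a finite class of $\kappa$-regular models with values in $[-1,1]$. Let $\mathcal S$ be an i.i.d. sample with inputs from $\sum_{e\in E}\mu_eP_e$, where all $\mu_e\ge\mu>0$, and with labels in $[-1,1]$ whose regression function is $h^\star\in\mathcal H$. With probability at least $1-\delta$, every least-squares minimizer $\hat h\in\mathcal H$ satisfies*
$$\|\hat h-h^\star\|_t^2\le\frac{(2\ell+1)^2\kappa^{2k(\ell+1)}}{\mu}\cdot\frac{38\log(|\mathcal H|/\delta)}{|\mathcal S|}.$$

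*Proof.* The excess loss $Z$ of $h$ has mean $R=\sum_e\mu_e\|h-h^\star\|_e^2$, with $|Z|\le4$ and $\mathbf EZ^2\le16R$. By Bernstein's inequality, its sample mean is nonpositive with probability at most $e^{-|\mathcal S|R/38}$. Apply a union bound and Theorem 1. ∎

According to Corollary 1, the price of the shift is controlled by the certificate, the regularity constant and the smallest training weight. The rate in the sample size is the same as without shift, even when the $\chi^2$-divergence is infinite.

## 4 Generalization Error of Uncertified Combinations

An uncertified target lies outside a subgroup of $\prod_iF_i$. To obtain models of finite rank from this fact, we must detect it in a finite quotient. For general finitely generated subgroups this is impossible, and membership is undecidable [12]. We show that subgroups arising from training patterns behave better.

We use the elementary fact that an iterated commutator with $n$ entries in a normal subgroup $R$ lies in $\gamma_nR$. We also need four classical results.

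**Lemma 1.**

(a) *(Curtis [13].) Let $L$ be a connected simplicial group that is free in each degree, with bases preserved by the degeneracies. Then the homotopy groups of $\gamma_{2^p}L$ vanish in degrees below $p$.*

(b) *(Higman; see [14, Ch. 3].) Let $Y_1,\dots,Y_p$ be disjoint subsets of a free basis. A word that becomes trivial when any one $Y_j$ is deleted is a product of conjugates of iterated commutators of basis letters and their inverses, each commutator involving every $Y_j$.*

(c) *(Magnus–Witt and Lazard [15].) The Lie ring $\bigoplus_n\gamma_nF(X)/\gamma_{n+1}F(X)$ is the free Lie ring $L(X)$. The kernel of $L(Y\sqcup Z)\to L(Y)$ is freely generated by the left-normed brackets $[z,y_1,\dots,y_s]$ with $s\ge0$, $z\in Z$ and $y_j\in Y$.*

(d) *(Mal'cev [16].) In a finitely generated nilpotent group, an element outside a subgroup remains outside it in some finite quotient.*

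The first step is a Chinese remainder theorem for deep congruences.

**Lemma 2 (Gluing).** *For all $m,n$ there is $d\ge n$ with the following property. Let $R_1,\dots,R_m$ be normal subgroups of a free group $F$. If $x_j\equiv x_l\pmod{\gamma_d(R_jR_l)}$ for all $j,l$, then some $x\in F$ satisfies $x\equiv x_j\pmod{\gamma_nR_j}$ for all $j$.*

*Proof.* We induct on $m$, the case $m=1$ being trivial. Put $p=2n(m-1)$ and $r=2^p$. Take $d\ge r$ so large that induction supplies $x'$ with $x'\equiv x_j\pmod{\gamma_rR_j}$ for $j<m$. Then $z=x'^{-1}x_m$ lies in $\gamma_r(R_jR_m)$ for every $j<m$. It suffices to write
$$z=z_1z_2,\qquad z_1\in\bigcap_{j<m}\gamma_nR_j,\quad z_2\in\gamma_nR_m, \tag{1}$$
since $x=x'z_1$ then works.

*Step 1: a simplicial group.* Take colors $1,\dots,p$. Assign to each color $c$ an index $j(c)<m$, using each index $2n$ times. Let $\mathcal G_q$ be the free product of $F$ with the free group on the letters
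$$(c,a,s),\qquad a\in R_{j(c)}\cup R_m,\quad 1\le s\le q.$$
Regard such a letter as the step function on the vertices $\{0,\dots,q\}$ that is on at the vertices $\ge s$. Faces and degeneracies fix $F$ and act on letters by precomposition. A letter that becomes off everywhere is read as $1$, and one that becomes on everywhere is read as $a$.

For a nonempty set $T$ of colors, let $\mathcal G^T$ use only the colors in $T$, and put $A_T=\prod_{c\in T}R_{j(c)}R_m$. Let $L^T$ be the kernel of the map $\mathcal G^T\to F/A_T$ that kills the letters. In each degree, $L^T$ is free on a basis of $A_T$ together with the conjugates of the letters by a transversal of $A_T$. Degeneracies preserve these bases. Moreover $L^T$ is connected, because its edges join $1$ to generators of $L^T_0=A_T$.

*Step 2: a simplex.* Put $\sigma_\varnothing=1$. By induction on $|T|$, choose a simplex $\sigma_T$ of $\gamma_rL^T$ on the vertex set $\{0\}\cup T$ with the following faces:

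- the face omitting $c\in T$ is $\sigma_{T\setminus\{c\}}$;
- the face omitting $0$ is the constant simplex $z$.

These faces are compatible and lie in $\gamma_rL^T$. They form a sphere of dimension below $p$. Simplicial groups are Kan complexes, so Lemma 1(a) supplies a filling. Let $\sigma=\sigma_{[p]}$.

*Step 3: evaluation.* Adjoin free symbols $y_{c,a}$ to $F$. For $\mathbf v\in\{0,\dots,p\}^p$, let $\Phi_{\mathbf v}$ be the homomorphism on $\mathcal G_p$ that fixes $F$ and sends $(c,a,s)$ to $y_{c,a}$ if $s\le v_c$, and to $1$ otherwise.

If no entry of $\mathbf v$ equals $c\ge1$, then $\Phi_{\mathbf v}(\sigma)$ can be computed on the face omitting $c$. That face has no letters of color $c$. Hence $v_c$ can be changed to $0$ without changing $\Phi_{\mathbf v}(\sigma)$.

Take $\mathbf v=(2,3,\dots,p,1)$ and $\beta=\Phi_{\mathbf v}(\sigma)$. Deleting the symbols of color $c$ from $\beta$ amounts to setting $v_c=0$. The value $c+1$, read cyclically, is then unused, so $v_{c+1}$ can be set to $0$. Continuing around the cycle gives $\Phi_{\mathbf 0}(\sigma)=\sigma_\varnothing=1$. Thus Lemma 1(b) applies to $\beta$.

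Now substitute $a$ for each $y_{c,a}$. Since $\mathbf v$ has no zero entry, the result can be computed on the face omitting $0$, and so it equals $z$. Therefore $z$ is a product of conjugates of commutators, each having a separate entry in $R_{j(c)}\cup R_m$ for every color $c$. Each commutator has either $n$ entries in $R_m$, or $n$ entries in $R_j$ for every $j<m$. This proves (1). ∎

We next need corrections that commute with the maps $\pi_i$. Fix a free group $G$. For a set $B$, let $K=K_B$ be the kernel of $G*F(B)\to G$. It is free on the elements $gbg^{-1}$ with $g\in G$ and $b\in B$.

An *operator* $\rho$ is a choice of one word $\rho_g(b)\in K_{\{b\}}$ for each $g\in G$. It acts on every $K_B$ as the endomorphism $gbg^{-1}\mapsto\rho_g(b)$. Operators are closed under composition, and they commute with the homomorphisms induced by maps $B\to B'\cup\{1\}$. If $R$ is normal in $G$, a congruence between two operators modulo $\gamma_n(KR)$ holds for all $B$ once it holds on the generators of $K_{\{b\}}$.

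**Lemma 3 (Truncation).** *Let $R$ be normal in $G$ and $M=KR$. For each $n$ there is an operator $\lambda$ such that, for every $B$,*
$$\lambda\equiv\mathrm{id}\pmod{\gamma_nM},\qquad \lambda(K\cap\gamma_{n^2}M)\subseteq\gamma_nK .$$

*Proof.* Choose a basis $Y$ of $R$ and a transversal of $R$ in $G$. Then $M$ is free on $Y$ and the elements $\tau b\tau^{-1}$, with $\tau$ in the transversal. Its subgroup $K$ is the kernel of the retraction $M\to R$.

Let $C_B$ be free on symbols $(\tau,b,y_1,\dots,y_s)$ with $y_j\in Y$, each given weight $s+1$. Let $\mu:C_B\to K$ send such a symbol to $[\tau b\tau^{-1},y_1,\dots,y_s]$. Let $C^{(d)}$ be generated by the iterated commutators of symbols and their inverses, including single symbols, of total weight at least $d$.

The graded Lie ring of this filtration is generated by the symbols. By Lemma 1(c), their images freely generate the graded Lie ring of the filtration $K\cap\gamma_dM$. So $\mu$ induces an isomorphism of graded Lie rings, and hence isomorphisms
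$$C_B/C^{(d)}\cong K/(K\cap\gamma_dM). \tag{2}$$

Using (2) for $B=\{b\}$, lift each $gbg^{-1}$ modulo $\gamma_{n^2}M$. The same words define, for every $B$, a homomorphism $\nu:K\to C_B$ with $\mu\nu\equiv\mathrm{id}\pmod{\gamma_{n^2}M}$. Let $\partial$ delete the symbols of weight at least $n$, and put $\lambda=\mu\partial\nu$. This is an operator, and it is congruent to the identity modulo $\gamma_nM$.

If $x\in K\cap\gamma_{n^2}M$, then $\nu x\in C^{(n^2)}$ by (2). A commutator of weight at least $n^2$ that survives $\partial$ has at least $n$ entries. Hence $\lambda x\in\gamma_nK$. ∎

**Lemma 4 (Localization).** *For all $m,n$ there is $d\ge n$ with the following property. Let $R_0,\dots,R_m$ be normal in $G$, and put $M_l=KR_l$. There is an operator $\rho$ such that, for every $B$ and $x\in K$:*

(a) *$\rho x\equiv x\pmod{\gamma_nM_0}$;*

(b) *if $x\in\gamma_dM_0$, then $\rho x\in\gamma_nK$;*

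(c) *if $x\in\gamma_dM_l$ with $l\ge1$, then $\rho x\in\gamma_nM_l$.*

*Proof.* Write $M_T=K\prod_{l\in T}R_l$. Put $n_0=n$, and let $n_{q+1}$ be the depth that Lemma 2 requires for at most $2^m$ subgroups and output depth $n_q$. Put $d_{m+1}=n_m$ and $d_q=d_{q+1}^2$. By downward induction on $q=|T|$, we construct operators $\rho_T$, for $T\subseteq[m]$, such that
$$\rho_T\equiv\mathrm{id}\pmod{\gamma_{n_q}M_{T\cup\{0\}}}, \tag{3}$$
$$\rho_T\equiv\rho_U\pmod{\gamma_{n_q}M_U}\quad\text{for }T\subseteq U\subseteq[m], \tag{4}$$
$$\rho_T\big(K\cap\gamma_{d_q}M_{T\cup\{0\}}\big)\subseteq\gamma_{n_m}K. \tag{5}$$

Fix $g$ and work in $G*F(\{b\})$. Attach the element $gbg^{-1}$ to the subgroup $M_{T\cup\{0\}}$, and attach $\rho_U(gbg^{-1})$ to $M_U$ for each $T\subsetneq U\subseteq[m]$. By (3) and (4) for larger sets, these data satisfy the hypothesis of Lemma 2 at depth $n_{q+1}$. Let $x$ glue them at depth $n_q$.

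All the attached elements lie in $K$. So the projection $\bar x\in G$ of $x$ lies in $\gamma_{n_q}$ of each attached subgroup, and $x\bar x^{-1}\in K$ also glues the data. These elements, one for each $g$, define an operator $\tilde\rho$ satisfying (3) and (4).

Take $\lambda$ from Lemma 3 for $M_{T\cup\{0\}}$ at depth $d_{q+1}$, and set $\rho_T=\tilde\rho\lambda$. Then (3) and (5) hold. For $U\supsetneq T$ and $x\in K$, the element $x^{-1}\lambda x$ lies in $K\cap\gamma_{d_{|U|}}M_{U\cup\{0\}}$. By (5) for $U$, we get $\rho_U\lambda x\equiv\rho_Ux\pmod{\gamma_{n_m}K}$. Together with (4) for $\tilde\rho$, this proves (4) for $\rho_T$.

Finally take $\rho=\rho_\varnothing$ and $d=d_0$. Parts (a) and (b) follow from (3) and (5). Part (c) follows from (4) with $U=\{l\}$ and from (5) for $\rho_{\{l\}}$. ∎

With these lemmas, an approximate certificate can be repaired in finitely many steps.

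**Theorem 2.** *For each $k$ there is an integer $c_k$, independent of the pattern and the level sets, such that every target with a certificate of depth $c_k$ has a certificate.*

*Proof.* We allow $E$ to be any finite set with $k$ maps $e\mapsto e_i$, and induct on $k$. Taking $c_k\ge c_{k-1}$, we have for each nonempty $S\subsetneq[k]$ a word $w_S$ with $\pi_i(w_S)=t_i$ for all $i\in S$.

An *$S$-component* is a class of the equivalence relation on $E$ generated by sharing a level in some factor of $S$. Take $c_k\ge2$. Comparing exponent sums shows that every $t_i$ occurs in $E$, and that all of them occur in the same $[k]$-component. Discard the levels that do not occur. Put $F=F(E)$, $N_i=\ker\pi_i$ and $N_S=\prod_{i\in S}N_i$.

Call a word $w$ *$n$-accurate at $S$* if
$$\pi_i(w)\equiv t_i\pmod{\gamma_n(\pi_iN_S)}\qquad\text{for all }i\in S.$$
Since $\pi_iN_i=1$, a word that is accurate at every singleton is a certificate.

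*Initial step.* Choose $o$ in the component just described. Let $\theta:F\to N_{[k]}$ send $e$ to $eo^{-1}$ on that component and to $1$ elsewhere. Define $\theta_i:F_i\to\pi_iN_{[k]}$ likewise, so that $\pi_i\theta=\theta_i\pi_i$. If $w$ is a certificate of depth $c_k$, then $\theta(w)o$ is $c_k$-accurate at $[k]$. This already settles $k=1$.

We now process the nonempty proper subsets of $[k]$ in order of decreasing size. The following claim, applied $2^k-2$ times, proves the theorem for large enough $c_k$.

*Claim.* For each $n$ there is $d$, depending only on $k$ and $n$, with this property. If $w$ is $d$-accurate at all sets processed before $S$, then some word is $n$-accurate at those sets and at $S$.

*Setting up the operators.* Choose a representative $\bar e$ for the $S$-component of each $e$. Let $G$ be free on the representatives, and let $B=\{e\bar e^{-1}:e\ne\bar e\}$. Then $F=G*F(B)$ and $K_B=N_S$.

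For $i\in S$, distinct representatives have distinct $i$th levels. The same change of basis therefore gives $F_i=G*F(B_i)$, where $\pi_i$ fixes $G$ and maps $B$ into $B_i\cup\{1\}$, covering $B_i$. Thus operators commute with $\pi_i$ for every $i\in S$.

Number the factors outside $S$ as $1,\dots,m$. Let $R_j$ be the projection of $N_j$ to $G$, so that $M_j=KR_j=N_SN_j$. Choose depths $d=d_0\ge\cdots\ge d_m\ge n$ as follows. The depth $d_m$ suffices in Lemma 2 for $m+1$ subgroups and output depth $n$. Each $d_{j-1}$ suffices in Lemma 4 for output depth $d_j$.

Put $u=w_S^{-1}w$. Accuracy at $S\cup\{j\}$ gives $\pi_i(u)\in\gamma_d(\pi_iM_j)$ for $i\in S$ and $j\le m$. The projection $\bar u\in G$ therefore lies in every $\gamma_dR_j$. Hence $x_0=u\bar u^{-1}\in K$ also satisfies
$$\pi_i(x_0)\in\gamma_d(\pi_iM_j)\qquad(i\in S,\ j\le m). \tag{6}$$

*Correcting one factor at a time.* Let $\rho_j$ come from Lemma 4 for the subgroups $R_1,\dots,R_m$, with $R_j$ in the role of $R_0$ and output depth $d_j$. Set $x_j=x_{j-1}(\rho_jx_{j-1})^{-1}$. We show by induction that
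$$x_j\in\bigcap_{l\le j}\gamma_{d_j}M_l,\qquad \pi_i(x_j)\equiv\pi_i(x_0)\pmod{\gamma_{d_j}(\pi_iK)}\quad(i\in S).$$
The first assertion follows from parts (a) and (c) of Lemma 4. For the second, (6) and induction give $\pi_i(x_{j-1})\in\gamma_{d_{j-1}}(\pi_iM_j)$. Part (b), applied with $B_i$, then gives
$$\pi_i(\rho_jx_{j-1})=\rho_j\pi_i(x_{j-1})\in\gamma_{d_j}(\pi_iK).$$

*Gluing.* The element $x_m\bar u$ lies in $\gamma_{d_m}(N_SN_j)$ for every $j\le m$. Apply Lemma 2 to the subgroups $N_S,N_1,\dots,N_m$ and the elements $x_m\bar u,1,\dots,1$. It yields $u'\in\bigcap_{j\notin S}\gamma_nN_j$ with $\pi_i(u')\equiv\pi_i(u)\pmod{\gamma_n(\pi_iN_S)}$ for $i\in S$.

Hence $wu'^{-1}$ is $n$-accurate at $S$. Every earlier set $S'$ contains some $j\notin S$, so $u'\in\gamma_nN_{S'}$, and $wu'^{-1}$ is $n$-accurate at $S'$ as well. ∎

**Corollary 2.** *For fixed $k$, the existence of a certificate is decidable in polynomial time.*

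*Proof.* By Theorem 2, we must test whether $t$ belongs to the subgroup $H$ generated by $E$ in $\Pi=\prod_iF_i/\gamma_{c_k}F_i$. Represent elements by their Magnus expansions $v\mapsto1+X_v$, keeping degrees below $c_k$. These have polynomially many coefficients. Products and integer powers can be computed in polynomial time, the latter by the binomial formula. The coefficients of degree $a$ embed $\gamma_a\Pi/\gamma_{a+1}\Pi$ in an integer lattice.

Suppose we have generators $h_1,\dots,h_m$ of $H\cap\gamma_a\Pi$ and a target in $\gamma_a\Pi$. Integer linear algebra decides whether the degree-$a$ part of the target is a combination of those of the $h_j$. If it is not, reject. Otherwise divide the target by the corresponding product.

The group $H\cap\gamma_{a+1}\Pi$ is generated by the products $\prod_jh_j^{z_j}$, with $z$ in a basis of the integer relations among the degree-$a$ parts, together with the left-normed commutators of the $h_j$ of lengths $2,\dots,c_k-1$. Each round increases the size of the data polynomially. Accept if all $c_k-1$ rounds succeed. ∎

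We can now prove the converse of Theorem 1.

**Theorem 3.** *For every $k$, $E$ and $t$, the following are equivalent:*

1. *$t$ has a certificate;*
2. *$t$ is stable;*
3. *$t$ is identifiable.*

*If they fail, there are finite domains and two $\{0,1\}$-valued, $1$-regular models that agree on every training combination and whose supports on $t$ are disjoint and of equal positive mass.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that there is no certificate. By Theorem 2, $t\notin H$ in the nilpotent group $\Pi$ above. Lemma 1(d) gives a normal subgroup $Z$ of finite index with $t\notin HZ$. Divide each factor of $\Pi$ by its intersection with $Z$. We obtain maps $\alpha_i:F_i\to Q_i$ onto finite groups such that
$$\alpha(t)\notin\bar H=\langle\alpha(e):e\in E\rangle\le Q_1\times\cdots\times Q_k .$$

Let $\mathcal X_i=V_i\times Q_i$, and let $P_{i,v}$ be uniform on $\{v\}\times Q_i$. For inputs $x_i=(a_i,q_i)$, define
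$$h(x)=\mathbf 1[q\in\bar H],\qquad h'(x)=\mathbf 1[\alpha(a)q\in\bar H].$$
Both models have the indicator of $\bar H$ as their core. Their embeddings are the one-hot vectors of $q_i$ and of $\alpha_i(a_i)q_i$, respectively. Every covariance equals $I/|Q_i|$, so both models are $1$-regular.

If $a\in E$, then $\alpha(a)\in\bar H$ and the models agree. If $a=t$, their supports are two distinct cosets of $\bar H$. ∎

The two models generate identical training data, and $\|h-h'\|_t^2=2\|h\|_t^2$. Hence, at every sample size, any learner has expected target risk at least half that of the zero predictor on one of them. Theorem 3 thus leaves no intermediate regime in which a pattern identifies the target only with a rank-dependent constant.

## 5 Case Studies

This section compares the criterion with the linear conditions known for simpler models. Let $\chi(a)$ be the concatenation of the one-hot vectors of $a_1,\dots,a_k$. Let $\Lambda(E)$ be the integer span of $\{\chi(e):e\in E\}$. Taking exponent sums in a certificate shows that $\chi(t)\in\Lambda(E)$ is necessary for identifiability.

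### 5.1 Impact of the Target Set

When every combination is a target, this necessary condition is also sufficient.

**Corollary 3.** *Every $t\in V$ is stable if and only if $\Lambda(E)=\Lambda(V)$.*

*Proof.* Suppose the lattices agree, and fix $o\in E$. In $\prod_iF_i$, set each $o_i$ equal to $1$. The images of all combinations generate the resulting group, so the images of $E$ generate its abelianization. They therefore generate each of its nilpotent quotients.

Thus, for any $t$, some $w$ satisfies $\pi_i(w)\equiv t_i$ modulo $\gamma_{c_k}$ after setting $o_i=1$. Substitute $eo^{-1}$ for every $e$ in $w$, and multiply on the right by $o$. The result is a certificate of depth $c_k$. Apply Theorems 2 and 1. ∎

The lattice $\Lambda(V)$ is generated by the encodings of $o$ and of the combinations that differ from $o$ in one factor. This test is therefore polynomial even when $k$ grows.

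### 5.2 Impact of the Number of Factors

With two factors, a path from $t_1$ to $t_2$ in the bipartite graph $E$ gives an alternating certificate. If there is no path, then $\chi(t)\notin\Lambda(E)$. The criterion is therefore connectivity.

With three factors, the affine hull of [3] is no longer the right condition. For $E=\{000,011,101,110\}$, the target $111$ lies in the affine hull. However, the models $1$ and $(-1)^{a_1+a_2+a_3}$ agree on $E$ and differ on the target.

With four factors, integer coefficients are not enough either. We use the eight tuples of [9]. For $g\in\{0,1,2,3\}$, with $\oplus$ denoting bitwise addition, put
$$D_g=(g,g,g,g),\qquad O_g=(g,\ g\oplus1,\ g\oplus2,\ g\oplus3).$$

**Corollary 4.** *Let $t=O_0$, and let $E$ consist of the other seven tuples. Then $\chi(t)\in\Lambda(E)$, but $t$ is not identifiable.*

*Proof.* We have $\sum_g\chi(D_g)=\sum_g\chi(O_g)$. Up to scaling this is the only linear relation, because its coefficients must satisfy $a_g+b_{g\oplus s}=0$ for all $g,s$. A certificate would therefore have exponent sum $1$ on each $D_g$ and $-1$ on each of $O_1,O_2,O_3$.

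Let $\omega=\sqrt{-1}$, and take the $4\times4$ clock and shift matrices with $X_1X_2=\omega X_2X_1$. Put $X_3=(X_1X_2)^{-1}$ and $X_0=I$. Then $X_2X_3=\omega X_3X_2$ and $X_3X_1=\omega X_1X_3$. Write $X_a=\bigotimes_iX_{a_i}$.

The eight matrices $X_{D_g},X_{O_g}$ commute. For two $D$'s, the phase is a power of $\omega^4$. For a $D$ and an $O$, one matrix meets each of $X_0,\dots,X_3$ once, and the phases cancel. For two $O$'s, each pair of levels occurs in both orders.

A certificate would thus force $\prod_gX_{O_g}=\prod_gX_{D_g}=I$. In fact,
$$\prod_gX_{O_g}=X_1X_2X_3\otimes X_1X_3X_2\otimes X_2X_3X_1\otimes X_3X_2X_1=(-\omega)^2I=-I .$$
So there is no certificate, and Theorem 3 applies. ∎

### 5.3 Impact of the Number of Training Combinations

With $n$ levels per factor, on the order of $n\log n$ random combinations suffice for additive models [3]. The same number of random entries determines a generic tensor of fixed rank [17]. In our setting no restriction on rank is needed.

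**Corollary 5.** *Fix $k$ and $\eta>0$, let $|V_i|=n$, and draw training combinations independently and uniformly. With probability tending to one, $(1+\eta)n\ln n$ draws make all $n^k$ targets stable, whereas $(1-\eta)n\ln n$ draws do not.*

*Proof.* With the smaller number of draws some level is missed, by the coupon collector bound.

For the upper bound, follow the lattice $\Lambda$ generated by the draws. Each enlargement either raises its rank and multiplies its covolume by at most $\sqrt k$, or at least halves its covolume. The covolume is at least $1$, so there are $O_k(n)$ enlargements. Fix a small $\delta>0$. While $\Lambda$ misses more than a $\delta$ fraction of the combinations, each draw enlarges it with probability above $\delta$. By Markov's inequality, after $\frac\eta2n\ln n$ draws it misses at most this fraction, with probability tending to one.

Let $\varphi_i(v)$ be the class of the unit vector of $v\in V_i$ modulo $\Lambda$. Then $\sum_i\varphi_i(a_i)=0$ for at least a $1-\delta$ fraction of the combinations. Fixing the other coordinates shows that $\varphi_i$ takes one value $z_i$ on at least a $1-\delta$ fraction of the levels, which we call typical. If $(k+1)\delta<1$, then $\sum_iz_i=0$.

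With probability at least $(1-k\delta)/n$, a further draw combines a given level $v\in V_i$ with typical levels of the other factors. Such a draw forces $\varphi_i(v)=z_i$ in the new quotient. The probability that some level is never treated is at most $kn^{1-(1+\eta/2)(1-k\delta)}$, which tends to zero for small $\delta$. Once all levels are treated, $\Lambda(E)=\Lambda(V)$, and Corollary 3 applies. ∎

## 6 Conclusion

This paper characterizes the training patterns from which regular multilinear embedding models extrapolate. Identifiability, a rank-free linear risk bound and the existence of a certificate are equivalent, and they can be decided in polynomial time for each fixed number of factors.

The characterization is a worst-case statement, so a particular model may extrapolate without a certificate. The constant in Theorem 1 can be large, our bound on $c_k$ grows very quickly, and we do not address the computational cost of fitting the model. For practitioners who choose which combinations to benchmark, Corollary 3 gives a test that avoids $c_k$ altogether: the one-hot design matrix should generate all combinations over the integers. Checking its rank over the reals is not enough.
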